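# Finite-Sample Error Control in Large-Scale Multiple Testing of Correlations

Claude

*Autonomous unpublished manuscript*

Known false discovery rate (FDR) guarantees for testing all correlations among $p$ variables are asymptotic or pay a factor of order $\log p$. In this article, we replace that factor by an observable correction. The resulting one-sample procedure controls the FDR for every sample size $n\ge5$ and every $p$, provided that each variable is jointly independent of those from which it is pairwise independent. This covers every Gaussian copula. The correction obeys deterministic bounds. Whenever the Benjamini–Hochberg (BH) procedure selects $r\ge p$ pairs, the correction at its threshold is bounded in terms of the nominal level alone. It tends to one if $p\ll r\ll p^2$, $\log p=o(\sqrt n)$, and the sample correlations stay away from $\pm1$. For two normal samples, a second procedure controls the FDR in finite samples under arbitrary positive definite covariance matrices. Under sparsity and growth conditions, a randomized version loses an arbitrarily small part of the level relative to BH. Finally, we show that uncorrected BH can fail on normal data at every sufficiently small level.

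KEY WORDS: Correlation network; False discovery proportion; False discovery rate; Maximal function; Multiple testing.

## 1. INTRODUCTION

Gene coexpression networks and brain connectivity networks are commonly drawn by testing the correlation of every pair of variables and keeping the pairs that survive a multiplicity adjustment. The variables are often far more numerous than the observations. Their correlations can be strong and widespread, and are themselves the unknown object of study.

The usual adjustment is the procedure of Benjamini and Hochberg (1995). Under general dependence it is valid after division of the level by a harmonic sum (Benjamini and Yekutieli 2001). Dobriban (2026) showed that it can fail without correction even for two-sided Gaussian tests, and Lei (2026) showed that no constant correction suffices for such tests. Fithian and Lei (2022) avoid the harmonic sum when the relevant conditional distributions are known. Nguyen and Fithian (2025) avoid it when a dependency graph of the $p$-values is known. Neither kind of information is available in correlation testing.

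Cai and Liu (2016) proposed procedures that control the FDR and the false discovery proportion (FDP) for correlations as $(n,p)\to\infty$. They assume that $p$ is polynomial in $n$, that the tails are exponential, that the fourth moments have elliptical form, and that most correlations are small. They also observed that, in a sparse one-sample setting, correlation can help FDP control. We show that this effect has a geometric form that holds for every dataset, and we use it to obtain finite-sample guarantees.

In the one-sample case, we observe $n\ge5$ independent copies of $\boldsymbol X=(X_1,\ldots,X_p)'$ and test the $q=p(p-1)/2$ hypotheses
$$H_{0ij}:\ X_i\text{ and }X_j\text{ are independent},\qquad 1\le i<j\le p.\tag{1}$$
For normal data, these are the hypotheses $\rho_{ij}=0$. In the two-sample case, we observe independent normal samples with correlation matrices $(\rho_{ij1})$ and $(\rho_{ij2})$ and test
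$$H_{0ij}:\ \rho_{ij1}=\rho_{ij2},\qquad 1\le i<j\le p.\tag{2}$$

Our main procedure, for (1), rests on two observations. First, suppose that a variable is jointly independent of its null partners. It then behaves toward them as pure noise does, so its false discoveries can be bounded by correlating a noise vector with the data. Second, the threshold-adjusted count of such spurious correlations can be large on average only if the observed variables cluster on a sphere. Such clustering itself produces discoveries. The first observation gives finite-sample validity. The second bounds the correction, free of $n$, $p$, and the correlation structure, once BH selects at least $p$ pairs. To our knowledge, no earlier procedure has these two properties.

Section 2 describes this procedure, and Section 3 gives its properties. Section 4 treats two normal samples by a different argument, which also applies to one normal sample with few discoveries. Section 5 shows that uncorrected BH can fail. Section 6 discusses related work and limitations, and the proofs follow it. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

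## 2. FDR CONTROL PROCEDURE

If the marginal distributions are not known to be normal, replace each column of the data matrix by a fresh $N(0,1)$ sample arranged in the same order, with ties broken at random. These are the randomized normal scores of Bell and Doksum (1965). Normal data need no transformation.

Center column $j$ and scale it to unit length. This gives a point $u_j$ on the unit sphere $\mathbb S$ of a space of dimension $d=n-1$, and the sample correlation is $\hat\rho_{ij}=\langle u_i,u_j\rangle$. Let $\sigma$ be the uniform probability measure on $\mathbb S$, and set
$$P(u,v)=\sigma\{v':|\langle u,v'\rangle|\ge|\langle u,v\rangle|\}.$$
Then $P_{ij}=P(u_i,u_j)$ is the usual two-sided $t$-test $p$-value.

Let $R(t)$ be the number of pairs with $P_{ij}\le t$, and let $V(t)$ be the number of true nulls among them. The BH procedure at level $a$, written $\mathrm{BH}(a)$, rejects when $P_{ij}\le ar(a)/q$, where
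$$r(a)=\max\{k\ge0:R(ak/q)\ge k\}$$
is its number of rejections.

We call a point $v$ drawn from $\sigma$ a *probe*. Define
$$A_t(v)=\frac1{pt}\sum_{i=1}^pI\{P(u_i,v)\le t\},\qquad \kappa(s)=\int\sup_{s\le t\le1}A_t(v)\,\sigma(dv).\tag{3}$$
Thus $A_t(v)$ is the number of variables significantly correlated with the probe, divided by its expectation. The factor $\kappa(s)$ measures what can be gained by choosing a threshold $t\ge s$ after seeing the probe. It is a function of the data alone, it is nonincreasing, and $\kappa(1)=1$.

Fix in advance a nonincreasing probability density $w$ on $(0,\infty)$.

*Large-Scale Correlation Tests With Probes (LCT-P).* For $0<\alpha<1$, let
$$\hat t=\max\{0<t\le1:\ p^2t/2\le\alpha\,w(\kappa(t))\,R(t)\}.\tag{4}$$
Reject $H_{0ij}$ if $P_{ij}\le\hat t$. If no $t$ qualifies, reject nothing.

Since $w(\kappa(t))R(t)$ is nondecreasing, the maximum is attained. Since $w(\kappa)\le1/\kappa\le1$, the rejections are contained in those of $\mathrm{BH}(\alpha)$. A convenient choice, for $0<\varepsilon<1/3$, is
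$$w_\varepsilon(x)=\frac{1-\varepsilon}{1+\varepsilon}I\{x\le1+\varepsilon\}+\frac{\varepsilon}{2}(1+x)^{-3/2}.\tag{5}$$

*Remark 1.* The integral in (3) can be simulated without loss of validity. Draw any number $N$ of independent probes $v_1,\ldots,v_N$, and put
$$\hat\kappa(s)=\frac1{N+1}\Big[\sum_{b=1}^N\sup_{t\ge s}A_t(v_b)+\max\Big\{1,\ \max_j\sup_{t\ge s}\frac{\#\{i\ne j:P_{ij}\le t\}}{pt}\Big\}\Big].$$
Theorem 1 below also holds with $\hat\kappa$ in place of $\kappa$.

## 3. THEORETICAL PROPERTIES

Let $N_j$ be the set of indices $i\ne j$ for which $X_i$ and $X_j$ are independent. We need one condition.

(C1) For every $j$, $X_j$ is independent of the vector $(X_i:i\in N_j)$.

Condition (C1) holds for every Gaussian copula, with any correlation matrix and any continuous marginals. It also holds for every distribution that is faithful to a directed acyclic graph, with or without hidden variables. It imposes no moment or sparsity restriction.

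*Theorem 1.* Suppose (C1) holds. For all $n\ge5$, $p\ge2$, and $0<\alpha<1$, LCT-P satisfies
$$\mathrm{FDR}\le\alpha.\tag{6}$$
Moreover, for all $\varepsilon,x>0$,
$$\mathrm P\big(V(t)\ge(1+x)p^2t/2\ \text{ for some }t\text{ with }\kappa(t)\le1+\varepsilon\big)\le\varepsilon/x.\tag{7}$$

By (7), the probability that $\kappa(\hat t)\le1+\varepsilon$ and $\mathrm{FDP}\ge(1+x)\alpha$ is at most $\varepsilon/x$.

We next bound the correction. The key technical result compares $\kappa$ with the variance $D(t)=\int(A_t-1)^2d\sigma$ near the smallest threshold only. Its constant does not depend on the dimension or on the number of scales in (3).

*Proposition 1.* For any points $u_1,\ldots,u_p\in\mathbb S$ and any $0<s\le1$,
$$\kappa(s)\le1+C(\bar D^{1/3}+\bar D^{1/2}),\qquad\text{where }\bar D=\sup_{s/e\le t\le s}D(t).$$

The BH stopping rule limits this variance. The next theorem is deterministic and does not use (C1).

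*Theorem 2.* Let $u_1,\ldots,u_p$ be any points of $\mathbb S$, and let $0<a<1$. Suppose that $r=r(a)\ge1$. Put $\tau=ar/q$ and $\nu=\min\{1,\log(p/a)/\sqrt n\}$. Then
$$\kappa(\tau)\le\log\frac{\max(1,p/r)}{a}+C\big(1+\sqrt{\nu/a}\big).\tag{8}$$
For $0<\theta<1$, let $\pi_\theta$ be the fraction of the $r$ rejected pairs with $|\hat\rho_{ij}|>\theta$. Then also
$$\kappa(\tau)\le1+C(\delta^{1/3}+\delta^{1/2}),\qquad \delta=\frac1a\Big\{\frac pr+\Big(\frac rq\Big)^{(1-\theta)/4}+\pi_\theta+\nu\Big\}.\tag{9}$$

The harmonic correction is of order $\log q$. By (8), only $\log(p/r)$ of it remains, and this term disappears when $r\ge p$.

*Corollary 1.* Take $w=w_\varepsilon$. For every dataset, LCT-P makes all the rejections of $\mathrm{BH}(a)$ in each of the following cases:

1. $a\le c(\varepsilon\alpha)^4$ and $r(a)\ge p$.
2. $a\le(1-2\varepsilon)(1-1/p)\alpha$ and $\delta\le c\varepsilon^3$.

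The level in the first case is small, but it is free of $n$, $p$, and the data. The statement applies, for example, with $n$ fixed and $p\to\infty$.

For the second case, fix $\alpha$, $\varepsilon$, and $\theta$, and let $a=(1-3\varepsilon)\alpha$. Suppose that $\log p=o(\sqrt n)$, $p\ll r(a)\ll p^2$, and $\pi_\theta\to0$. Then the rejection set of LCT-P eventually lies between those of $\mathrm{BH}((1-3\varepsilon)\alpha)$ and $\mathrm{BH}(\alpha)$. No other restriction on the dependence is needed.

The same bounds give guarantees for BH itself.

*Corollary 2.* Suppose (C1) holds. Let FDP, $r$, $\nu$, and $\delta$ refer to $\mathrm{BH}(\alpha)$ applied to the $P_{ij}$. For all $n\ge5$ and $p\ge2$,
$$\mathrm E[\mathrm{FDP}\cdot I\{r\ge p\}]\le C\alpha\log(e/\alpha)+C\sqrt{\alpha\nu}.$$
For all $x>0$ and $0<\delta_0\le1$,
$$\mathrm P\Big(\mathrm{FDP}\ge\frac{(1+x)\alpha p}{p-1},\ \delta\le\delta_0\Big)\le\frac{C\delta_0^{1/3}}{x}.$$

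## 4. TWO-SAMPLE CASE

We now consider (2) for normal samples of sizes $n_1,n_2\ge5$ with positive definite covariance matrices. The test statistic is
$$T_{ij}=\sqrt{\frac{n_1n_2}{n_1+n_2}}\,(\operatorname{artanh}\hat\rho_{ij1}-\operatorname{artanh}\hat\rho_{ij2}).$$
Let $\mathrm P_0$ denote its law when $\rho_{ij1}=\rho_{ij2}=0$. With $B$ the beta function, define
$$\gamma_d=\frac{(d-1)\Gamma(d-\frac12)}{\sqrt{2\pi}\,\Gamma(d)}B\Big(\frac12,\frac{d-1}2\Big),\qquad G(x)=\min\{1,\gamma_{n_1-1}\gamma_{n_2-1}\mathrm P_0(|T_{ij}|\ge x)\}.$$
Stirling's formula gives $\gamma_d=1+O(1/d)$. We will show that $P_{ij}=G(|T_{ij}|)$ is a valid $p$-value whatever the common correlation. In this section, $R(t)$, $r(a)$, and $\mathrm{BH}(a)$ refer to these $p$-values.

To choose a threshold for the pair $(i,j)$, regress all other variables on variables $i$ and $j$, with an intercept, in each sample. Let $P_{kl|ij}$ be given by the same formula as $P_{kl}$, applied to the residual correlations. These quantities are exactly independent of $P_{ij}$, even when $p$ exceeds the sample sizes. Put
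$$R_{ij}(t)=1+\#\{k<l:\ k,l\notin\{i,j\},\ P_{kl|ij}\le t\}.$$

*Large-Scale Correlation Tests With Regression (LCT-R).* Choose $a\in(0,\alpha]$ independently of the data. Let
$$r_{ij}=\max\{k:R_{ij}(ak/q)\ge k\},\qquad\mathcal C=\{(i,j):P_{ij}\le ar_{ij}/q\}.$$
Let $\hat r$ be the largest $k\ge0$ such that at least $k$ pairs in $\mathcal C$ satisfy $ar_{ij}\le\alpha k$. Reject the pairs in $\mathcal C$ with $ar_{ij}\le\alpha\hat r$.

*Theorem 3.* For all $n_1,n_2\ge5$, all $p\ge2$, and all positive definite covariance matrices, LCT-R satisfies $\mathrm{FDR}\le\alpha q_0/q$, where $q_0$ is the number of true nulls.

Conditions on the dependence are needed only for power. Let $n=n_1+n_2$ and $p\to\infty$.

(C2) We have $n_1\asymp n_2$, $(\log p)^5=o(n)$, and $\max_{i<j,\,h}|\rho_{ijh}|\le\theta$ for a fixed $\theta<1$. Each variable is correlated, in at least one population, with at most $s_p$ variables including itself, where $s_p\log p=o(p)$.

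*Theorem 4.* Suppose (C2) holds. Fix $\eta>0$, and take $a=\alpha e^{-\eta(1+U)}$ with $U$ uniform on $(0,1)$. Suppose that $\mathrm P(r(\alpha e^{-3\eta})\ge r_p)\to1$ for a sequence $r_p\gg s_p^2(\log p)^2$. Then, with probability tending to one, the rejection set of LCT-R contains that of $\mathrm{BH}(\alpha e^{-3\eta})$ and is contained in that of $\mathrm{BH}(\alpha)$.

*Remark 2.* Theorems 3 and 4 and their proofs also apply to (1) for one normal sample. Take $T_{ij}=\sqrt n\operatorname{artanh}\hat\rho_{ij}$, and let $G$ be its exact null tail. Under (C2), this covers networks with far fewer than $p$ edges.

## 5. FAILURE OF THE UNCORRECTED PROCEDURE

The counterexamples of Dobriban (2026) and Lei (2026) choose the means and the covariance matrix of the test statistics separately. In problem (1) both come from one correlation matrix, and strong dependence forces many true discoveries. One might therefore hope that BH needs no correction. It does need one.

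*Theorem 5.* For every sufficiently small $\alpha$, there are $p\times p$ covariance matrices $\Sigma_{p,n}$, positive definite for large $n$, with the following property. For $\mathrm{BH}(\alpha)$ applied to the exact Pearson $p$-values of $n$ observations from $N(0,\Sigma_{p,n})$,
$$\liminf_{p\to\infty}\lim_{n\to\infty}\mathrm{FDR}\ge\alpha\Big(1+\frac c{\log(1/\alpha)}\Big).$$

In this example a fixed positive fraction of the pairs is rejected. The conclusion also holds for the one-sample procedure of Cai and Liu (2016) with normal approximation. Hence their dependence condition cannot simply be dropped for that procedure.

## 6. DISCUSSION

### 6.1 Other Test Statistics

The proof of Theorem 1 uses only that, given its null partners, a column has the law of a probe. It therefore applies to any symmetric rank test, such as Spearman's or Kendall's, with a uniform random permutation as the probe. Theorem 2 is specific to the sphere.

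### 6.2 Relations to Earlier Work

Owen (2005) computed the variance of the number of false discoveries when one random response is correlated with many fixed predictors. Up to normalization, this is $D(t)$. Theorem 2 shows that, when all pairs are tested, the BH rule itself bounds this variance. The spherical representation of correlations was used by Hero and Rajaratnam (2011), and artificial noise variables by Wu, Boos, and Stefanski (2007). Bounding the FDP by a supremum over thresholds is also the basis of Su (2018).

Dimension-free maximal inequalities go back to Stein; see Stein and Strömberg (1983). The proof of Proposition 1 follows the strategy of comparison with a semigroup, as in Bourgain (1986). Here it is applied to a discrete measure with a lower cutoff on the radius.

LCT-R uses the self-consistency principle of Blanchard and Roquain (2008), in the form developed by Fithian and Lei (2022) and Wang and Ramdas (2022). The added ingredient is the use of the residual correlations as an exactly independent calibration statistic. Randomizing a threshold to make it stable is a familiar device; see Impagliazzo et al. (2022).

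### 6.3 Limitations

Outside the Gaussian copula model, the hypotheses (1) concern independence and not merely zero correlation. The two-sample results require normality. We do not know whether the term $\log(p/r)$ is necessary under (C1). The constants in Theorem 2 are not optimized, and no numerical study is reported. The procedures themselves do not involve these constants.

## SUPPLEMENTARY MATERIALS: PROOFS

### A.1 Proof of Theorem 1

By (C1) and the construction of the scores, $u_j$ has law $\sigma$ and is independent of $(u_i:i\in N_j)$. Define
$$M_j(s,v)=\max\Big\{1,\ \sup_{s\le t\le1}\frac1{pt}\sum_{i\in N_j}I\{P(u_i,v)\le t\}\Big\},\qquad\kappa_j(s)=\int M_j(s,v)\,\sigma(dv).$$
Since $A_1=1$, we have $\kappa_j\le\kappa$. Also $\kappa_j(1)=1$. For $K\ge0$, put
$$Y_j(K)=\sup\{M_j(s,u_j):\kappa_j(s)\le K\},\qquad Y(K)=\frac1p\sum_jY_j(K),$$
with $\sup\emptyset=0$. The set $\{s:\kappa_j(s)\le K\}$ is determined by $(u_i:i\in N_j)$, and $M_j$ is monotone in $s$. Conditioning and monotone convergence therefore give $\mathrm EY(K)\le K$.

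Each null pair is counted once from each of its endpoints. Hence
$$\frac{2V(t)}{p^2t}\le\frac1p\sum_jM_j(t,u_j)\le Y(K)\qquad\text{whenever }\kappa(t)\le K.\tag{A.1}$$
Since $Y(1+\varepsilon)\ge1$, Markov's inequality applied to $Y(1+\varepsilon)-1$ proves (7).

Let $K(y)=\sup\{x:w(x)>y\}$, so that $\int_0^\infty K(y)\,dy=1$. If $y<w(\kappa(\hat t))$, then $\kappa(\hat t)\le K(y)$. By (4) and (A.1),
$$\mathrm{FDP}\le\alpha\,w(\kappa(\hat t))\frac{2V(\hat t)}{p^2\hat t}\le\alpha\int_0^\infty Y(K(y))\,dy.$$
Taking expectations proves (6).

For Remark 1, condition also on the unordered set $\{u_j,v_1,\ldots,v_N\}$. Then $u_j$ is uniform on this set. Define $\kappa_j$ with that uniform law in place of $\sigma$. We have $\kappa_j\le\hat\kappa$, and the rest of the proof is unchanged. ∎

### A.2 Proof of Proposition 1

*Lemma 1.* Let $b$ be a positive $C^1$ function on $(-\infty,0]$ with $0\le b'\le2b$ and $b(-\infty)=0$. Let
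$$y''+y'+by=0,\qquad y(-\infty)=1,\quad y'(-\infty)=0.$$
Fix $x_0\le0$, and put $B(x)=\int_{x_0}^xb$. There is a number $c_0$ such that
$$c_0^2+\int_{x_0}^0(y-c_0e^{-B})^2dx\le C\int_{x_0-1}^{x_0}y^2dx.$$

*Proof.* The energy $\mathcal E=y^2+y'^2/b$ satisfies $\mathcal E'\le-2y'^2/b$. We first show that
$$\int_{x_1}^0y^2\le C\,\mathcal E(x_1)\qquad\text{if }b(x_1)\ge1/4.\tag{A.2}$$
The differential equation gives
$$y^2=\frac{y'^2}b-\Big(1+\frac{b'}b\Big)\frac{yy'}b-\Big(\frac{yy'}b\Big)'.$$
On $[x_1,0]$ we have $|yy'|/b\le\mathcal E$ and $3|yy'|/b\le y^2/2+18y'^2/b$. Also $\int_{x_1}^0y'^2/b\le\mathcal E(x_1)/2$. Integration proves (A.2).

Suppose that $b(x_0)>1/4$, and take $c_0=0$. Let $\chi(x)=\sin\pi(x_0-x)$. Multiply the equation by $\chi^2y$ and integrate by parts over $[x_0-1,x_0]$. The Cauchy–Schwarz inequality gives
$$\int\chi^2y'^2\le Cb(x_0)\int y^2.$$
On this interval $b\ge e^{-2}b(x_0)$ and $\mathcal E\ge\mathcal E(x_0)$. Hence $\mathcal E(x_0)\le C\int\chi^2\mathcal E\le C\int y^2$, and (A.2) completes this case.

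Suppose that $b(x_0)\le1/4$. Let $x_1=\sup\{x\le0:b(x)\le1/4\}$. While $y>0$, the function $\varrho=-y'/y$ satisfies $\varrho'+\varrho=b+\varrho^2$. Thus
$$\varrho(x)=\int_{-\infty}^xe^{z-x}\{b(z)+\varrho(z)^2\}\,dz.$$
This identity shows that $\varrho$ is positive and cannot reach $1/2$ on $(-\infty,x_1]$. So $y$ is positive and decreasing there. It also gives $\sup_{z\le x}\varrho\le b(x)+\frac12\sup_{z\le x}\varrho$, and hence $\varrho\le2b$.

Take $c_0=y(x_0)$, so that $c_0^2\le\int_{x_0-1}^{x_0}y^2$. For $x\in[x_0,x_1]$,
$$\int_{x_0}^x\varrho=B(x)+\int_{x_0}^x\varrho^2-\varrho(x)+\varrho(x_0).$$
This is at least $B(x)-1/2$, and it differs from $B(x)$ by at most $b(x)\{4B(x)+2\}$. Therefore
$$(y-c_0e^{-B})^2\le Cc_0^2\,b^2(1+B)^2e^{-2B}\le Cc_0^2\,be^{-B},$$
whose integral over $[x_0,x_1]$ is at most $Cc_0^2$. If $x_1<0$, then $\mathcal E(x_1)\le2c_0^2$ and $\int_{x_1}^0e^{-2B}\le2$. So (A.2) bounds the remaining integral. ∎

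We now prove the proposition. The set $B_t(u)=\{v:P(u,v)\le t\}$ is a pair of antipodal caps. Their angular radius $\vartheta\in[0,\pi/2]$ satisfies $t=\int_0^\vartheta J$, where $J$ is proportional to $\sin^{d-2}$.

Let $F_\ell$ be the zonal harmonic of even degree $\ell$, equal to one at the pole and regarded as a function of $t$. By the Funk–Hecke formula,
$$A_t=1+\sum_{\ell=2,4,\ldots}y_\ell(\log t)f_\ell,\qquad y_\ell(\log t)=\frac1t\int_0^tF_\ell.$$
Here $f_\ell$ is a spherical harmonic of degree $\ell$ that does not depend on $t$.

Put $\lambda_\ell=\ell(\ell+d-2)$. The eigenvalue equation $\partial_\vartheta(J\partial_\vartheta F_\ell)=-\lambda_\ell JF_\ell$ integrates to $J^2\partial_tF_\ell=-\lambda_\ell ty_\ell$. In the variable $x=\log t$ we have $F_\ell=y_\ell+y_\ell'$, so
$$y_\ell''+y_\ell'+\lambda_\ell\beta y_\ell=0,\qquad\beta=(t/J)^2.$$
Since $dJ/dt=(d-2)\cot\vartheta$, the function $J$ is increasing and concave in $t$, and it vanishes at zero. Hence $0\le\beta'\le2\beta$. As $x\to-\infty$, we have $\beta\to0$, $y_\ell\to1$, and $y_\ell'\to0$.

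Apply Lemma 1 with $x_0=\log s$ to obtain coefficients $c_\ell$. Let $\Delta$ be the Laplacian on $\mathbb S$, and set
$$g=\sum_\ell c_\ell f_\ell,\qquad T(x)=\int_{x_0}^x\beta,\qquad Z_x=A_{e^x}-1-e^{T(x)\Delta}g.$$
Parseval's identity gives
$$\|g\|_2^2+\int_{x_0}^0\|Z_x\|_2^2\,dx\le C\bar D.$$
The maximal theorem for symmetric diffusion semigroups (Stein 1970, chap. III) states that $g^*=\sup_{T\ge0}|e^{T\Delta}g|$ satisfies $\|g^*\|_2\le C\|g\|_2$ with an absolute constant.

Let $0<h\le1$. Since $tA_t$ is nondecreasing, for $x_0\le x\le-h$,
$$A_{e^x}\le\frac{e^h}h\int_x^{x+h}A_{e^z}\,dz\le e^h\Big\{1+g^*+\Big(\frac1h\int_{x_0}^0Z_z^2\,dz\Big)^{1/2}\Big\}.$$
For $x>-h$, we have $A_{e^x}\le e^h$. Integration over $\mathbb S$ gives $\kappa(s)\le e^h(1+C\sqrt{\bar D/h})$. Take $h=\min(1,\bar D^{1/3})$. ∎

### A.3 Proofs of Theorem 2 and the Corollaries

The overlap $t^{-2}\sigma(B_t(u)\cap B_t(u'))$ is a function $K_t(x)$ of $x=P(u,u')$. It satisfies $K_t\le1/t$ and $\int_0^1K_t=1$, and
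$$D(t)=p^{-2}\sum_{i,k=1}^p\{K_t(P(u_i,u_k))-1\}.$$
We need three properties of $K_t$.

*(a) The function $K_t$ is nonincreasing.* Condition on the length of the projection of a probe onto the plane spanned by $u$ and $u'$. The two events become arcs of equal length on $\mathbb R/\pi\mathbb Z$. Their overlap is nonincreasing in the distance between their centers.

*(b) If $|\langle u,u'\rangle|\le\theta$, then $tK_t\le2t^{(1-\theta)/4}$.* Write $B_t(u)=\{v:|\langle u,v\rangle|\ge c_t\}$. A point of the intersection has absolute inner product at least $\lambda c_t$ with one of the two unit vectors along $u\pm u'$. Here
$$\lambda=\sqrt{2/(1+\theta)}\ge1+(1-\theta)/4.$$
The tail function of $|\langle u,v\rangle|$ is log-concave and equals one at zero. So each of these two events has probability at most $t^\lambda$.

*(c) We have $\int_0^1(K_t-1)_+\le\min\{1,C\log(e/t)/\sqrt n\}$.* The integral is the total variation distance between two laws of $|\langle u,u'\rangle|$. Under the first, $u$ and $u'$ are independent and uniform on a common $B_t(v)$. Under the second, they are independent and uniform on $\mathbb S$. In both cases, with $\xi=\langle u,v\rangle$ and $\xi'=\langle u',v\rangle$,
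$$\langle u,u'\rangle=\xi\xi'+\{(1-\xi^2)(1-\xi'^2)\}^{1/2}W.$$
Here $W$ is an independent coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Its density is symmetric, unimodal, and at most $C\sqrt d$.

A shift by $x$ thus changes the law of $W$ by at most $C\sqrt d|x|$ in total variation. Multiplication by $\gamma\in(0,1]$ changes it by at most $1-\gamma$. Each law of $\langle u,u'\rangle$ is therefore within $C\sqrt d\,\mathrm E\xi^2$ of the law of $W$. Finally, $\int e^{d\xi^2/4}d\sigma\le\sqrt2$, so Jensen's inequality gives $\mathrm E\xi^2\le4d^{-1}\log(\sqrt2/t)$ in both cases. This proves (c).

We now use the BH rule. If $k=R(x)>qx/a$ for some $x\ge\tau$, then $k>r$ and $R(ak/q)\ge k$, which is impossible. Hence $R(\tau)=r$, and at most $q(x-\tau)/a$ of the $p$-values lie in $(\tau,x]$. By (a),
$$\sum_{i<k:\,P_{ik}>\tau}\{K_t(P_{ik})-1\}_+\le\frac qa\int_0^1(K_t-1)_+.$$
Let $\bar o_t\le1$ be the average of $tK_t(P_{ik})$ over the rejected pairs. Separate the diagonal terms, the rejected pairs, and the remaining pairs. By (c), for $t\ge\tau/e$,
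$$D(t)\le\frac1{pt}+\frac{\tau\bar o_t}{at}+\frac{C\nu}a.\tag{A.3}$$

For $\tau/e\le t\le\tau$, property (b) gives $\bar o_t\le\pi_\theta+2(r/q)^{(1-\theta)/4}$. Also $1/(pt)\le Cp/(ar)$. Thus $D(t)\le C\delta$, and Proposition 1 proves (9).

For (8), note that when $\tau\le s\le1$,
$$\sup_{t\ge\tau}A_t(v)\le\sup_{t\ge s}A_t(v)+\frac1p\sum_i\Big(\frac1{\max\{P(u_i,v),\tau\}}-\frac1s\Big)_+.$$
Integration gives $\kappa(\tau)\le\kappa(s)+\log(s/\tau)$. Take $s=\min\{1,\max(r,p)/q\}$. If $s=1$, then $\kappa(s)=1$. Otherwise, (A.3) gives $D(t)\le C(1+\nu/a)$ on $[s/e,s]$, and Proposition 1 bounds $\kappa(s)$. This proves (8).

For Corollary 1, the threshold $\tau$ satisfies the inequality in (4) whenever
$$ap/(p-1)\le\alpha w(\kappa(\tau)).$$
In the first case, (8) gives $\kappa(\tau)\le C/\sqrt a$, so $w_\varepsilon(\kappa(\tau))\ge c\varepsilon a^{3/4}$. In the second case, (9) gives $\kappa(\tau)\le1+\varepsilon$, so $w_\varepsilon(\kappa(\tau))\ge1-2\varepsilon$. The required inequality holds in both cases.

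For Corollary 2, the FDP of BH equals $\alpha V(\tau)/(q\tau)$. On $\{r\ge p\}$, (8) bounds $\kappa(\tau)$ by a nonrandom $K$. Then (A.1) gives $\mathrm{FDP}\le2\alpha Y(K)$, which proves the first claim. The second follows from (7) and (9). ∎

### A.4 Proof of Theorem 3

Consider a normal sample of size $d+1$. Put $z=\operatorname{artanh}\hat\rho$, $\zeta=\operatorname{artanh}\rho$, and $y=z-\zeta$. Fisher's (1915) formula for the density of $\hat\rho$ gives the density of $y$ as
$$f_\rho(y)=\frac{d-1}\pi\cosh z\int_0^\infty\{\cosh y+(\cosh x-1)\cosh z\cosh\zeta\}^{-d}dx.$$
In particular, $f_0(y)=(\cosh y)^{1-d}/B(\frac12,\frac{d-1}2)$. Use $\cosh x-1\ge x^2/2$ and evaluate the integral. This gives
$$f_\rho(y)\le\gamma_d(1+\rho\tanh y)^{1/2}f_0(y).\tag{A.4}$$
Under $H_{0ij}$, the product of the two square-root factors is at most $1+\rho(\tanh y_1+\tanh y_2)/2$. The odd term integrates to zero over the symmetric set $\{|y_1-y_2|\ge x\}$. Hence $\mathrm P(P_{ij}\le t)\le t$.

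Condition on columns $i$ and $j$ of both samples. In sample $h$, the residual cross-product matrix is Wishart, possibly singular. It has $n_h-3$ degrees of freedom, and its scale matrix is the partial covariance matrix. This law does not depend on the conditioning columns. So $r_{ij}$ is independent of $P_{ij}$, given $a$.

The procedure makes at least $\hat r$ rejections, and each has $ar_{ij}\le\alpha\hat r$. Therefore
$$\mathrm{FDP}\le\sum_{(i,j)\text{ null}}\frac{\alpha}{ar_{ij}}I\{P_{ij}\le ar_{ij}/q\}.$$
Each summand has expectation at most $\alpha/q$. ∎

### A.5 Proof of Theorem 4

Constants may now depend on those in (C2). By (A.4), with probability tending to one, all sample correlations are within $C\sqrt{\log p/n}$ of their population values.

Expand $\log\cosh y=y^2/2+O(y^4)$ in $f_0$, and discard the region $|y|>C'\sqrt{\log p/n}$ for a large $C'$. Uniformly for $0\le x\le C\sqrt{\log p}$, this gives
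$$G(x)=2\{1-\Phi(x)\}\{1+O(n^{-1}\log^2p+p^{-1})\}.\tag{A.5}$$
The same expansion holds for the null tail with two fewer degrees of freedom in each sample.

Let $L_k$ be the set of variables correlated with variable $k$ in at least one population, and put $L_{ij}=L_i\cup L_j$. If $k,l\notin L_{ij}$, the four sample correlations between $\{k,l\}$ and $\{i,j\}$ are $O(\sqrt{\log p/n})$. The regression then changes $\hat\rho_{klh}$ by $O(\log p/n)$. By (A.5), if one of $P_{kl}$ and $P_{kl|ij}$ is at most $t\ge q^{-2}$, the other is at most $e^{\epsilon_1}t$. Here
$$\epsilon_1=C\{n^{-1/2}(\log p)^{3/2}+p^{-1}\}.$$

Next consider pairs with $k\in L_{ij}$. At most $6s_p^2$ of them have $l\in L_{ij}\cup L_k$. For the others, variable $l$ is independent of variables $i,j,k$ in both populations.

Color the variables with $s_p$ colors so that variables of the same color are independent in both populations. Fix $i,j,k$ and a color. As $l$ varies, the $P_{kl}$ are independent, and so are the $P_{kl|ij}$ when defined. Each is at most $t\ge q^{-2}$ with probability at most $Ct$. Apply Chernoff's inequality and a union bound over $i,j,k$, colors, and dyadic $t$. With probability tending to one, for all $i,j$ and all $t\ge q^{-2}$,
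$$R_{ij}(t)\le R(e^{\epsilon_1}t)+b(t),\qquad R(t)\le R_{ij}(e^{\epsilon_1}t)+b(t),\tag{A.6}$$
where $b(t)=C(s_ppt+s_p^2\log p)$.

For $k\ge r_p/2$ and $t\le k/q$, we have $b(t)\le\epsilon_2k$, where $\epsilon_2=C(s_p/p+s_p^2\log p/r_p)$. Set $\epsilon=2(\epsilon_1+\epsilon_2)$, so that $\epsilon\log p\to0$. The maxima defining $r(\cdot)$ and $r_{ij}$ are unchanged if $k$ ranges over the reals. Apply the second inequality in (A.6) at the threshold of $\mathrm{BH}(ae^{-\epsilon})$, and then the first at $ar_{ij}/q$. This gives
$$e^{-\epsilon}r(ae^{-\epsilon})\le r_{ij}\le e^{\epsilon}r(ae^{\epsilon})\qquad\text{for all }i<j.$$
Thus $\mathcal C$ contains the rejections of $\mathrm{BH}(ae^{-2\epsilon})$ and is contained in those of $\mathrm{BH}(ae^\epsilon)$.

The function $H(x)=\log\max\{1,r(e^x)\}$ is nondecreasing, with values in $[0,\log q]$. Averaging over $U$ for fixed data,
$$\mathrm E_U\{H(\log a+2\epsilon)-H(\log a-2\epsilon)\}\le4\epsilon\log q/\eta\to0.$$
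So $r(ae^{2\epsilon})\le e^{\eta/2}r(ae^{-2\epsilon})$ with probability tending to one. On this event,
$$ar_{ij}\le\alpha e^{\epsilon-\eta/2}|\mathcal C|\le\alpha|\mathcal C|$$
for all pairs, and all of $\mathcal C$ is rejected. Finally, $\alpha e^{-3\eta}\le ae^{-2\epsilon}$ and $ae^\epsilon\le\alpha$ for large $p$. ∎

### A.6 Proof of Theorem 5

Write $Q(z)=2\{1-\Phi(z)\}$. Define a large $L$ by $Q(L)=\alpha\gamma$ with $\gamma=L^{-8}$. Then $L^2\sim2\log(1/\alpha)$ as $\alpha\to0$, and $\lambda=-Q'(L)/Q(L)\sim L$. The *mass* of a set of pairs is its limiting fraction of all pairs as $p\to\infty$.

*Construction.* Form two special groups, each with a fraction $\sqrt\gamma/2$ of the variables. Divide the remaining variables equally into $\lceil8/\gamma\rceil$ ordinary groups. Each ordinary group has a core containing a fraction $L^{-20}$ of all variables.

Give each group its own standard normal factor $F$. Special and core variables equal $F$. Every other variable, called *regular*, equals $(F+\xi)/\sqrt2$ with its own standard normal $\xi$. Let $\Sigma_\infty$ be the resulting covariance matrix, and put
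$$\Sigma_{p,n}=\Sigma_\infty+n^{-1/4}I+M_n.$$
The matrix $M_n$ is supported on pairs from different groups, as follows.

- Between the two special groups, its entries are $\mu_{ij}/\sqrt n$. The empirical law of the $\mu_{ij}$ tends to the uniform law on $\{\mu:||\mu|-L|\le1/(4\lambda)\}$. These pairs have mass $\gamma/2$.
- Between two cores, its entries are $-(3L/2+2)/\sqrt n$. Each two cores contribute mass $f=2L^{-40}$.
- All other entries involving a core variable equal $n^{-1/3}$.
- Between regular variables, its entries are zero. These null pairs have mass $1-O(L^{-4})$.
- Between special and regular variables, each entry is zero or $n^{-1/3}$.

For fixed $p$, this matrix is positive definite when $n$ is large. Call a pair *sure* if it lies within a group or has entry $n^{-1/3}$. Let $y_0$ be the total mass of the sure pairs and the pairs between cores. The pairs in the last item have mass of order $\sqrt\gamma$, and the other contributions to $y_0$ total at most $5\gamma/8+O(L^{-12})$. So $y_0$ can be given any value in $[0.7\gamma,0.8\gamma]$.

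*The limit in $n$.* Let $n\to\infty$ with $p$ fixed. The statistics $\sqrt n\hat\rho_{ij}$ of sure pairs diverge. By the central limit theorem, the others converge jointly to the following variables:

- $\mu_{ij}+Z$ between the special groups;
- $W_b-3L/2-2$ between the cores of the $b$th pair of ordinary groups;
- $(W_b+\xi_{ib}+\xi_{jb}+\xi_{ij})/2$ between the regular variables of those groups;
- $(W'+\xi'_j)/\sqrt2$ for null special–regular pairs, with one $W'$ for each pair of groups.

Distinct symbols denote independent standard normal variables. Almost surely no limit statistic equals a critical value, so the FDR converges to that of BH in this limit model. The statistics of Cai and Liu (2016) have the same limit. Their truncation is inactive for large $p$, because the sure pairs have positive mass.

*The limit in $p$.* Given $Z$ and all the $W$'s, the empirical tail functions of these groups of statistics converge uniformly in probability. For the regular pairs of block $b$, the limit is $v(z,W_b)$, where
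$$v(z,x)=\mathrm P(|x/2+\sqrt3\,\xi/2|\ge z).$$
Put $\Lambda=v/Q$. Let $\hat z$ be the BH threshold, defined by $Q(\hat z)=\alpha r(\alpha)/q$. The FDP is $\alpha/Q(\hat z)$ times the fraction of pairs that are falsely rejected. Since all blocks are treated alike, it suffices to prove
$$\liminf_{p\to\infty}\mathrm E\Lambda(\hat z,W_1)\ge1+cL^{-2}.\tag{A.7}$$

Let $h(z,Z)$ be the mass of pairs between the special groups whose statistics are at least $z$ in absolute value. Define
$$\zeta(y)=\inf\{z\ge0:\alpha(y+h(z,Z))\ge Q(z)\},\qquad m(y)=\mathrm E\zeta(y).$$
For $\gamma/2\le y\le\gamma$, the function $\zeta$ is nonincreasing and $|\zeta-L|\le C/L$.

Suppose that $|Z|\le1/(8\lambda)$. Then
$$h(z,Z)\le\gamma\{1/4-\lambda(z-L)\}\qquad\text{for }0\le z\le L+1/(8\lambda),$$
with equality at $z=L$. By convexity, $Q(z)/\alpha\ge\gamma\{1-\lambda(z-L)\}$. Hence $\zeta(y)\le L$ for $y\ge3\gamma/4$, while $\zeta(y)\ge L+1/(8\lambda)$ for $y<3\gamma/4$. So $m$ has a jump of size at least $cL^{-2}$ at $3\gamma/4$.

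Put $\epsilon=L^{-50}$. By monotonicity and the pigeonhole principle, we can choose $y_0\in3\gamma/4+[f/4,3f/4]$ such that
$$m(y_0-\epsilon)-m(y_0+\epsilon)\le CL^{-10},\qquad m(y_0-f+\epsilon)-m(y_0+\epsilon)\ge cL^{-2}.\tag{A.8}$$

Consider the event that $|W_1|\le L$ and all other $W$'s are at most $L/4$ in absolute value. We have $\hat z\ge L-1$, because $Q(L-1)>\alpha$. On this event, the null statistics above $L-1$ have mass at most $e^{-cL^2}<\epsilon/2$. All core statistics outside block 1 exceed $L+1$ in absolute value.

Write $\zeta_0=\zeta(y_0+\epsilon)$. Except with probability tending to zero, the following then hold:

- $\zeta_0\le\hat z\le L+C/L$;
- $\hat z\le\zeta(y_0-\epsilon)$ if $W_1\le L/2+1$, since the core pairs of block 1 are then rejected;
- $\hat z\ge\zeta(y_0-f+\epsilon)$ if $W_1>L/2+3$, since those pairs are then not rejected.

For $|z-L|\le C/L$ and $|x|\le L$, Mills' ratio gives $|\partial_z\log\Lambda(z,x)|\le CL$. If also $x\ge L/2+1$, it gives
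$$\partial_z\log\Lambda(z,x)=(2x-z)/3+O(1/L)\ge1/2.$$
Consequently,
$$\frac{\Lambda(\hat z,W_1)}{\Lambda(\zeta_0,W_1)}\ge1-CL\{\zeta(y_0-\epsilon)-\zeta_0\}+\tfrac12I\{W_1>L/2+3\}\{\zeta(y_0-f+\epsilon)-\zeta_0\}.$$

Given $Z$, the function $\Lambda(\zeta_0,x)\Phi'(x)$ is the density of $T/2+\sqrt3\,\xi/2$. Here $T$ is standard normal conditioned on $|T|\ge\zeta_0$, and $\xi$ is an independent standard normal variable. This law gives probability at least $c$ to $(L/2+3,L]$, and at most $e^{-cL^2}$ to $\{|x|>L\}$.

The other $W$'s are independent of $(Z,W_1)$ and obey their bound with probability at least $1-e^{-cL^2}$. Take expectations and use (A.8). The left side of (A.7) is then at least
$$1-Ce^{-cL^2}-CL^{-9}+cL^{-2}.$$
This proves (A.7) for large $L$. Since $(1-CL^{-4})(1+cL^{-2})\ge1+cL^{-2}/2$, the theorem follows. ∎
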